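\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand{\lfdr}{\textnormal{lfdr}}
\newcommand{\bFDR}{\textnormal{bFDR}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\SL}{\textnormal{SL}}
\newcommand{\SR}{\textnormal{SR}}
\newcommand{\Leb}{\textnormal{Leb}}
\newcommand{\Bin}{\textnormal{Bin}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
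\newtheorem{lemma}[theorem]{Lemma}

\title{A sequential rejection principle for the\\ boundary false discovery rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boundary false discovery rate (bFDR) is the probability that the largest rejected $p$-value comes from a true null hypothesis. For independent $p$-values with uniform nulls, we give a sequential rejection algorithm that keeps the bFDR within any prescribed leave-one-out error budget. Call a deterministic procedure self-monotone if a rejected hypothesis stays rejected when its own $p$-value is lowered. Up to sets of measure zero, the algorithm is uniformly most powerful among self-monotone procedures with the same error bound, and it reproduces the threshold of every self-monotone procedure. In particular, the Support Line (SL) procedure is uniformly most powerful in this class subject to $\bFDR\le\pi_0\alpha$. The algorithm also converts any FDR procedure into one whose bFDR is at most the original FDR in finite samples. In a two-groups model with a continuous, strictly decreasing density, if the original threshold has a positive limit, then the new threshold converges to the point where the local FDR equals the limiting FDR. Finally, for $\alpha\le1/2$ we give an explicit level $\alpha$ procedure that always contains the minimally adaptive SL procedure, and also contains Storey-adjusted SL whenever a pretest is passed.
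\end{abstract}

\section{Introduction}

A list of discoveries can be reliable on average while its weakest members are mostly false. The boundary false discovery rate \citep{soloff2024,xiang2025} is designed to detect this. Given $p$-values $p_1,\dots,p_m$ for null hypotheses $H_1,\dots,H_m$, a procedure that rejects the $R$ smallest has
\[
\bFDR=\P(R>0\text{ and }H_{(R)}\text{ is true}),
\]
where $H_{(k)}$ is the hypothesis with the $k$th smallest $p$-value $p_{(k)}$. The false discovery rate (FDR, \citealp{bh1995}) is instead the expected fraction of true nulls among all rejections.

Suppose that the $p$-values are independent and that the $m_0=\pi_0m$ null $p$-values are uniform. The Support Line (SL) procedure of \citet{soloff2024} takes $R$ to be the largest maximizer of $\alpha k/m-p_{(k)}$, with $p_{(0)}=0$, and has $\bFDR=\pi_0\alpha$. It is the boundary counterpart of the Benjamini--Hochberg (BH) procedure. Further counterparts have been found one at a time: for Storey's adjustment \citep{soloff2024}, for two-stage BH \citep{mostow2026adaptive}, and for the minimally adaptive BH procedure of \citet{solari2017}. The last of these is the minimally adaptive SL procedure (MASL) of \citet{mostow2026minimal}.

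That paper raises three structural issues. Since SL and MASL are not monotone in the $p$-values, it asks whether MASL is admissible in some suitable non-monotone class. It observes that the argument behind the sequential rejection principle for the family-wise error rate \citep{goeman2010} breaks down for the bFDR, because a further rejection can undo an error. And it asks whether SL has uniform improvements that remain substantial for large $m$, as BH does \citep{goeman2026}.

In this paper, we build a sequential rejection principle on the very fact that errors can be undone. Once a larger $p$-value is rejected, rejecting $H_i$ costs nothing, and the error probability saved can be spent on raising the cutoff for $H_i$. The natural class for this argument consists of the deterministic procedures that are \emph{self-monotone}, meaning that the decision on $H_i$ is monotone in $p_i$. The dependence on the other $p$-values is unrestricted. Under the independence model above, and with optimality understood up to sets of measure zero, we prove the following.
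\begin{enumerate}[(i)]
\item For every leave-one-out error budget, the algorithm yields the uniformly most powerful self-monotone procedure obeying the associated bFDR bound. It reproduces the threshold of every self-monotone procedure (Theorem~\ref{thm:main}).
\item In this class, SL is uniformly most powerful subject to $\bFDR\le\pi_0\alpha$, and MASL is admissible subject to $\bFDR\le\alpha\min\{1,m_0/(m-1)\}$ (Corollary~\ref{cor:SL}).
\item Every FDR procedure has a boundary counterpart, whose bFDR is at most the original FDR. If the original threshold has a positive limit in a two-groups model with a continuous, strictly decreasing density, then the counterpart attains the largest limiting threshold possible at that error level (Theorem~\ref{thm:transfer}).
\item For $\alpha\le1/2$, an explicit level $\alpha$ procedure always contains MASL. In two-groups models of the same kind in which SL has positive limiting power, it makes of order $m$ additional rejections (Theorem~\ref{thm:improve}).
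\end{enumerate}

The closest general framework is the closure principle for the bFDR of \citet{zhang2026}, which starts from tests of intersection hypotheses and allows dependence. \citet{ramdas2026} uses closure to improve SL uniformly, with reported gains when signals are dense. Our setting is narrower than that of closure, but in it we can identify the best procedure for a given error bound. The closest characterization we know is that of \citet{heesen2016}, who single out BH among adaptive step-up tests by its exact FDR.

Several ingredients come from earlier work. Leave-one-out budgets underlie adaptive FDR control \citep{bky2006,blanchard2009} and are compound $e$-values after rescaling \citep{ignatiadis2026}. Our iteration is related to the recursively refined conditional calibration of \citet{fithian2022}, and to deferred acceptance \citep{gale1962}. That more rejections mean more error under decreasing densities was shown for the FDR by \citet{zeisel2011}. Passing from a conservation law and an ordering to an $L^1$ inequality is an idea of \citet{crandall1980}.

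\section{Main result}

Let $\cP$ be the model in which the $p$-values are independent, those in the null set $\cH_0$ are Uniform$(0,1)$, and the others have arbitrary distributions on $[0,1]$. Any $\cH_0$ is allowed. A \emph{procedure} is a Borel map $\cD$ from $p\in[0,1]^m$ to subsets of $\{1,\dots,m\}$. Its threshold and number of rejections are
\[
\tau_\cD=\max_{i\in\cD}p_i,\qquad R_\cD=\#\{j:p_j\le\tau_\cD\},
\]
with $\max\emptyset=-\infty$. Its bFDR is the probability that $\tau_\cD$ is a null $p$-value. We do not require $\cD$ to contain every $p$-value below $\tau_\cD$. These can be added without changing the bFDR, which is why power is measured by $R_\cD$. ``Almost everywhere'' (a.e.) refers to Lebesgue measure, denoted $\Leb$.

Fix $i$ and the vector $p_{-i}$ of other $p$-values, and let $p_i=x$ vary. We call this a \emph{line}. On each line define
\begin{align*}
I_i^\cD&=\{x: i\in\cD(x,p_{-i})\},\\
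O_i^\cD&=\{x:\cD(x,p_{-i})\text{ contains no $j\neq i$ with }p_j>x\},\\
\ell_i^\cD(p_{-i})&=\Leb(I_i^\cD\cap O_i^\cD).
\end{align*}
The \emph{load} $\ell_i^\cD$ is the length of the set on which $H_i$ is the last rejection. A null $p$-value is almost surely not tied with any other, so throughout $\cP$,
\begin{equation}\label{eq:load}
\bFDR(\cD)=\sum_{i\in\cH_0}\E\,\ell_i^\cD(p_{-i}).
\end{equation}
The procedure is \emph{self-monotone} if, on every line, $x\in I_i^\cD$ implies $[0,x]\subseteq I_i^\cD$. The class includes all coordinatewise monotone procedures and, as we will see, SL and MASL.

A \emph{budget} is a collection $c=(c_1,\dots,c_m)$ of Borel functions $c_i(p_{-i})\in[0,1]$. It has \emph{level} $\alpha$ if $\sum_{i\in\cH_0}\E c_i\le\alpha$ throughout $\cP$. A self-monotone procedure $\cD$ \emph{exhausts} $c$ if, on every line,
\begin{equation}\label{eq:exhaust}
\ell_i^\cD\le c_i,\qquad\text{with equality unless }[0,1)\subseteq I_i^\cD.
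\end{equation}

The sequential rejection algorithm starts from $\cD_0=\emptyset$ and repeats the step
\begin{equation}\label{eq:algorithm}
\begin{split}
b_i^{n+1}(p_{-i})&=\max\big\{b\in[0,1]:\Leb\big([0,b)\cap O_i^{\cD_n}\big)\le c_i(p_{-i})\big\},\\
\cD_{n+1}(p)&=\{i:p_i<b_i^{n+1}(p_{-i})\}.
\end{split}
\end{equation}
Its output is $\SR(c)=\bigcup_n\cD_n$. The first step is the Bonferroni-type rule $\cD_1=\{i:p_i<c_i\}$. Later steps do not charge for values of $p_i$ at which a larger $p$-value has already been rejected.

\begin{theorem}\label{thm:main}
Let $c$ be any budget.
\begin{enumerate}[(a)]
\item \textnormal{(Validity.)} The procedures $\cD_n$ increase with $n$, and $\SR(c)$ is self-monotone and exhausts $c$. Each $\cD_n$, as well as $\SR(c)$, satisfies
\begin{equation}\label{eq:bound}
\bFDR\le\sum_{i\in\cH_0}\E\,c_i(p_{-i})\qquad\text{throughout }\cP.
\end{equation}
\item \textnormal{(Optimality.)} If $\cD$ exhausts $c$ and $\cC$ is any self-monotone procedure satisfying \eqref{eq:bound}, then $R_\cC\le R_\cD$ a.e. In particular, $R_\cD=R_{\SR(c)}$ a.e.
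\item \textnormal{(Necessity.)} If $\cC$ is self-monotone and has $\bFDR\le\alpha$ throughout $\cP$, then $R_\cC=R_{\SR(c')}$ a.e.\ for some level $\alpha$ budget $c'$.
\end{enumerate}
\end{theorem}

The proof uses an auxiliary Bayesian model. In a \emph{two-groups model}, each hypothesis is independently true with probability $\pi\in(0,1)$, and the non-null $p$-values share a non-increasing density $f_1$. The $p$-values are then i.i.d.\ with density $f=\pi+(1-\pi)f_1$ and distribution function $F$. The local FDR, $\lfdr(t)=\pi/f(t)$, is non-decreasing. Put $L_\cD=\lfdr(\tau_\cD)$, with $L_\cD=0$ when $\cD$ is empty. Error rates in this model are averaged over the truth statuses.

\begin{proposition}\label{prop:compare}
Let $\cD$ exhaust $c$ and let $\cC$ be self-monotone. In every two-groups model,
\begin{equation}\label{eq:compare}
\E(L_\cC-L_\cD)_+\le\pi\sum_{i=1}^m\E(\ell_i^\cC-c_i)_+.
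\end{equation}
Consequently, if $\ell_i^\cC\le c_i$ a.e.\ for every $i$, then $R_\cC\le R_\cD$ a.e. Moreover, if $\cD'$ exhausts $c'$, then
\begin{equation}\label{eq:stable}
\E|L_\cD-L_{\cD'}|\le\pi\sum_{i=1}^m\E|c_i-c_i'|.
\end{equation}
\end{proposition}

\begin{proof}
For any procedure $\cB$, split according to which hypothesis is rejected last and use $\lfdr(x)f(x)=\pi$. This gives
\begin{equation}\label{eq:bayes}
\E L_\cB=\sum_{i=1}^m\E\int_{I_i^\cB\cap O_i^\cB}\lfdr(x)f(x)\,dx=\pi\sum_{i=1}^m\E\,\ell_i^\cB=\bFDR(\cB),
\end{equation}
which is the identity between max-lfdr and bFDR of \citet{soloff2024}.

Let $\cU=\cC\cup\cD$. On each line, $I_i^\cU=I_i^\cC\cup I_i^\cD$ and $O_i^\cU=O_i^\cC\cap O_i^\cD$. By self-monotonicity, one of $I_i^\cC$ and $I_i^\cD$ contains the other. Hence $\ell_i^\cU\le\max\{\ell_i^\cC,\ell_i^\cD\}$. If $[0,1)\subseteq I_i^\cD$, we have the better bound $\ell_i^\cU\le\Leb(O_i^\cD)=\ell_i^\cD$. Otherwise $\ell_i^\cD=c_i$. In both cases,
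\[
\ell_i^\cU-\ell_i^\cD\le(\ell_i^\cC-c_i)_+.
\]
Since $L_\cU-L_\cD=(L_\cC-L_\cD)_+$, applying \eqref{eq:bayes} to $\cU$ and $\cD$ proves \eqref{eq:compare}.

For the second claim, take $\pi=1/2$ and $f(t)=3/2-t$. Then \eqref{eq:compare} gives $L_\cC\le L_\cD$ a.e. The local FDR is positive and strictly increasing, so $\tau_\cC\le\tau_\cD$ a.e. For \eqref{eq:stable}, apply \eqref{eq:compare} in both directions, use $\ell_i^\cD\le c_i$ and $\ell_i^{\cD'}\le c_i'$, and add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The measure in \eqref{eq:algorithm} is continuous and non-decreasing in $b$ and vanishes at $b=0$, so the maximum exists. It is a Borel function of $p_{-i}$ by Fubini's theorem. If $\cD_{n-1}\subseteq\cD_n$, then $O_i^{\cD_n}\subseteq O_i^{\cD_{n-1}}$ and so $b_i^{n+1}\ge b_i^n$. By induction the procedures increase. Therefore
\[
\ell_i^{\cD_{n+1}}\le\Leb\big([0,b_i^{n+1})\cap O_i^{\cD_n}\big)\le c_i.
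\]

Write $\cD=\SR(c)$ and $b_i=\lim_nb_i^n$. Then $I_i^\cD=[0,b_i)$ and $O_i^\cD=\bigcap_nO_i^{\cD_n}$. The last display implies $\Leb([0,b_i^{n+1})\cap O_i^\cD)\le c_i$, and letting $n\to\infty$ gives $\ell_i^\cD\le c_i$. Suppose that $b_i<1$. For $b\in(b_i,1]$, maximality in \eqref{eq:algorithm} gives $\Leb([0,b)\cap O_i^{\cD_n})>c_i$ for all $n$. Letting $n\to\infty$ and then $b\downarrow b_i$ gives $\ell_i^\cD\ge c_i$. This proves \eqref{eq:exhaust}, and \eqref{eq:bound} follows from \eqref{eq:load}.

(b) Let $H_i$ be the only true null, and let each other $p$-value be uniform on an arbitrary subinterval of $[0,1]$. By \eqref{eq:load} and \eqref{eq:bound}, the integral of $\ell_i^\cC-c_i$ over every box is at most zero. Lebesgue's differentiation theorem gives $\ell_i^\cC\le c_i$ a.e., so Proposition~\ref{prop:compare} applies. The last assertion follows by comparing $\cD$ and $\SR(c)$ in both directions.

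(c) The budget $c_i'=\ell_i^\cC$ has level $\alpha$ by \eqref{eq:load}, and $\cC$ exhausts it. Now apply (b).
\end{proof}

\section{Consequences}

\subsection{Optimality of SL and MASL}

We index SL by its slope. Let $N(t)=\#\{j:p_j\le t\}$. For $s>0$, the procedure $\SL_s$ rejects the $p$-values that are at most the largest maximizer of $sN(t)-t$ over $t\ge0$. The usual SL procedure is $\SL_{\alpha/m}$. For $m\ge2$, MASL is
\[
\cM=\begin{cases}\SL_{\alpha/(m-1)}&\text{if }\SL_{\alpha/m}\neq\emptyset,\\ \emptyset&\text{otherwise.}\end{cases}
\]
Lemma~\ref{lem:SL} in the Appendix shows that $\SL_s$ is self-monotone and exhausts the constant budget $s$. The event $\SL_{\alpha/m}\ne\emptyset$ says that $p_{(k)}\le\alpha k/m$ for some $k\geq1$. It is preserved when a $p$-value is lowered, so MASL is self-monotone too. This event has probability $\alpha$ under the global null \citep{simes1986}. Thus, as in \citet{mostow2026minimal}, MASL satisfies
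\begin{equation}\label{eq:masl}
\bFDR\le\alpha\min\Big\{1,\frac{m_0}{m-1}\Big\}\qquad\text{throughout }\cP.
\end{equation}

\begin{corollary}\label{cor:SL}
Let $m\ge2$ and $\alpha\in(0,1)$, and let $\cC$ be self-monotone.
\begin{enumerate}[(a)]
\item If $\bFDR(\cC)\le\pi_0\alpha$ throughout $\cP$, then $\cC\subseteq\SL_{\alpha/m}$ a.e.
\item If $\cC$ satisfies \eqref{eq:masl} and $R_\cC\ge R_{\SL_{\alpha/m}}$ a.e., then $\cC\subseteq\cM$ a.e.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:main}(b) with $c_i=\alpha/m$. For (b), the same theorem gives $\cC\subseteq\SL_{\alpha/(m-1)}$ a.e. The set $\{\cC\ne\emptyset\}$ has measure at most $\alpha$, by \eqref{eq:masl} under the global null. It contains almost all of $\{\SL_{\alpha/m}\ne\emptyset\}$, which has measure $\alpha$. So the two sets agree a.e.
\end{proof}

Among self-monotone procedures satisfying \eqref{eq:masl}, MASL is therefore admissible, and it dominates every other improvement of SL. For $m=2$, condition \eqref{eq:masl} is simply bFDR control at level $\alpha$.

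\subsection{A boundary counterpart for every FDR procedure}

Let $\cA$ be an arbitrary procedure, not necessarily symmetric or self-monotone. Define
\[
u_i^\cA(p)=\frac{1\{i\in\cA(p)\}}{|\cA(p)|\vee1},\qquad c_i^\cA(p_{-i})=\int_0^1u_i^\cA(x,p_{-i})\,dx,\qquad\cA^\circ=\SR(c^\cA).
\]

\begin{theorem}\label{thm:transfer}
The counterpart $\cA^\circ$ has the following properties.
\begin{enumerate}[(a)]
\item Throughout $\cP$, we have $\bFDR(\cA^\circ)\le\FDR(\cA)$. Any self-monotone $\cC$ with $\bFDR(\cC)\le\FDR(\cA)$ throughout $\cP$ has $R_\cC\le R_{\cA^\circ}$ a.e.
\item For any two procedures $\cA,\cB$ and any two-groups model,
\[
\E|L_{\cA^\circ}-L_{\cB^\circ}|\le\E\sum_{i=1}^m|u_i^\cA-u_i^\cB|.
\]
\item Fix a two-groups model with $f$ continuous and strictly decreasing on $(0,1]$. Suppose that $\cA_m=\{i:p_i\le T_m\}$, where the data-dependent threshold $T_m$ converges in probability to a constant $t^*\in(0,1]$. Put $\gamma=\pi t^*/F(t^*)$. Then $\FDR(\cA_m)\to\gamma$ and $\bFDR(\cA_m^\circ)\to\gamma$, and the threshold of $\cA_m^\circ$ converges in probability to the unique $t^\circ$ with $\lfdr(t^\circ)=\gamma$.
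\end{enumerate}
\end{theorem}

\begin{proof}
Since $\FDR(\cA)=\sum_{i\in\cH_0}\E c_i^\cA$, part (a) follows from Theorem~\ref{thm:main}. For any bounded Borel functions $v_i$, the inequality $\pi\le f$ gives
\begin{equation}\label{eq:weights}
\pi\sum_i\E\Big|c_i^\cA-\int_0^1v_i(x,p_{-i})\,dx\Big|\le\E\sum_i|u_i^\cA-v_i|.
\end{equation}
Taking $v_i=u_i^\cB$ and using \eqref{eq:stable} proves (b).

For (c), let $\beta=t^*/F(t^*)$, which is at most one because $F$ is concave. Take $v_i=1\{p_i\le t^*\}/\{mF(t^*)\}$, whose integral along each line is $\beta/m$. We have
\[
\sum_i|u_i^{\cA_m}-v_i|\le\Big|1-\frac{N(T_m)}{mF(t^*)}\Big|+\frac{|N(T_m)-N(t^*)|}{mF(t^*)}.
\]
The right side is bounded, and it tends to zero in probability by the Glivenko--Cantelli theorem. Thus \eqref{eq:weights} gives $\sum_i\E|c_i^{\cA_m}-\beta/m|\to0$. It follows that $\FDR(\cA_m)=\pi\sum_i\E c_i^{\cA_m}\to\pi\beta=\gamma$ and, by \eqref{eq:stable}, that
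\[
\E|L_{\cA_m^\circ}-L_{\SL_{\beta/m}}|\to0.
\]
The number $1/\beta$ is the average of $f$ over $(0,t^*)$, so $f(t^\circ)=1/\beta$ at a unique $t^\circ\in(0,t^*)$. This point uniquely maximizes $\beta F(t)-t$. By Glivenko--Cantelli again, the threshold of $\SL_{\beta/m}$ converges to $t^\circ$. Hence $L_{\cA_m^\circ}\to\lfdr(t^\circ)=\gamma$ in $L^1$. The remaining claims follow from \eqref{eq:bayes} and strict monotonicity of the local FDR.
\end{proof}

By \eqref{eq:bayes}, a procedure whose threshold converges to a constant above $t^\circ$ has limiting bFDR above $\gamma$. In this sense the conversion loses nothing asymptotically. For example, if the procedure in (c) adapts to the null proportion well enough that its FDR tends to $\alpha$, then its counterpart converges to the oracle rule that rejects when $\lfdr(p_i)\le\alpha$.

Theorem~\ref{thm:transfer}(a) applies to every procedure with FDR control under independence, including step-down procedures and the closed BH procedure of \citet{goeman2026}. For step-up procedures the counterpart has a closed form.

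\begin{corollary}\label{cor:stepup}
Let $\cA$ be the step-up procedure with critical values $0<t_1\le\dots\le t_m\le1$, and let $r=|\cA|$. Let $\cD$ apply $\SL_{t_r/r}$ to the $r$ rejected $p$-values, with $\cD=\emptyset$ if $r=0$. Then $R_\cD=R_{\cA^\circ}$ a.e., and $\bFDR(\cD)=\FDR(\cA)$ throughout $\cP$.
\end{corollary}

\begin{proof}
On a given line let $k=|\cA(0,p_{-i})|$. A step-up procedure rejects $H_i$ exactly when $x\le t_k$, and its rejection set is constant for these $x$. So $c_i^\cA=t_k/k$. Lemma~\ref{lem:SL}(a), applied to $k$ points in $[0,t_k]$, shows that $\cD$ is self-monotone with $\ell_i^\cD=t_k/k$. Now use \eqref{eq:load} and Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Adaptive procedures at level $\alpha$}

Theorem~\ref{thm:transfer} does not say that the counterpart of an improvement of BH improves SL on every sample. We next construct such an improvement directly. It rests on the observation from Proposition~\ref{prop:compare} that the load of a union is at most the larger of the two loads.

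Fix $\lambda\in(0,1)$ and put $q=1-\lambda$. Let $W=\#\{j:p_j>\lambda\}$, and let $W_{-i}$ be the same count without $p_i$. The estimate of \citet{storey2004} is $\hat\pi_0=(W+1)/(mq)$. The Storey-adjusted SL procedure $\cS$ applies SL with slope $\alpha/(m\hat\pi_0)$ to the $p$-values in $[0,\lambda]$ (see \citealp{soloff2024,mostow2026adaptive}). It can reject less than SL. Let $w$ be the largest integer with
\begin{equation}\label{eq:w}
\P\{\Bin(m-2,q)\le w\}\le\frac{\alpha}{6m},
\end{equation}
and define
\[
G=\Big\{W<w\ \text{ and }\ \tau_\cM>\frac{2\alpha}{m-1}\Big\},\qquad
\cM^+=\begin{cases}\cM\cup\cS&\text{on }G,\\ \cM&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:improve}
Let $m\ge3$ and $\alpha\in(0,1/2]$. Then $\cM^+$ is self-monotone, contains MASL for every $p$, and has $\bFDR\le\alpha$ throughout $\cP$.

Suppose also that $\lambda>\alpha$, and fix a two-groups model with $f$ continuous and strictly decreasing on $(0,1]$ and $f(0+)>1/\alpha$. Then $\P(G)\to1$, and $(R_{\cM^+}-R_\cM)/m$ converges in probability to a positive constant.
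\end{theorem}

The proof is in Appendix~\ref{app:improve}. Given $w$, the procedure takes linear time after sorting. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
w\ge\Big\lfloor(m-2)q-\sqrt{\tfrac12(m-2)\log(6m/\alpha)}\Big\rfloor.
\end{equation}
For instance, with $m=1000$, $\alpha=0.2$ and $\lambda=1/2$, the condition $W<w$ holds whenever $\hat\pi_0\le0.85$. The theorem also shows that, for large $m$, condition \eqref{eq:masl} in Corollary~\ref{cor:SL}(b) cannot be weakened to $\bFDR\le\alpha$.

If domination of SL is not required, Theorem~\ref{thm:main} allows us to spend the level exactly. Define
\begin{equation}\label{eq:exact}
h(k)=\alpha\int_0^1\Big(\frac{z-\lambda}{q}\Big)^kdz=\frac{\alpha q}{k+1}\Big\{1-\Big(-\frac\lambda q\Big)^{k+1}\Big\}.
\end{equation}
For $\lambda<1/2$, this is Storey's slope with a correction that is exponentially small in $k$.

\begin{proposition}\label{prop:exact}
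Let $0<\lambda\le1/2$ and $0<\alpha<1/2$, and let $\cD=\SR(c)$ with $c_i=h(W_{-i})$.
\begin{enumerate}[(a)]
\item We have $\bFDR(\cD)\le\alpha$ throughout $\cP$. Equality holds whenever $m_0\ge1$ and the non-null $p$-values are almost surely at most $\lambda$.
\item Let $\cC$ be any procedure, self-monotone or not, with $\bFDR\le\alpha$ throughout $\cP$ and $R_\cC\ge R_\cD$ a.e. Then $R_\cC=R_\cD$ a.e.\ on $\{\tau_\cD<\lambda\}$.
\end{enumerate}
\end{proposition}

So a uniform improvement of $\cD$ is possible only on samples where it already rejects a $p$-value of at least $\lambda$. The proof is in Appendix~\ref{app:exact}.

\section{Elaboration for $m=2$ hypotheses}

\subsection{Where the nonmonotonicity comes from}

Let $\alpha\in(0,1/2)$ and $c_1=c_2=\alpha/2$. The first step of \eqref{eq:algorithm} is Bonferroni's procedure. If $p_2<\alpha/2$, then $H_2$ is rejected at this step, and values of $p_1$ below $p_2$ no longer use any of the budget of $H_1$. The second step therefore gives
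\[
b_1^2(p_2)=\begin{cases}p_2+\alpha/2&\text{if }p_2<\alpha/2,\\ \alpha/2&\text{otherwise.}\end{cases}
\]
The first case is the slanted border of the SL rejection region discussed by \citet{mostow2026minimal}. Lowering $p_2$ shortens the free interval, so the cutoff for $p_1$ has to fall. This behavior is forced. A self-monotone procedure with $\bFDR=\pi_0\alpha$ throughout $\cP$ has loads equal to $\alpha/2$ a.e., so it has the same threshold as SL a.e.\ by Proposition~\ref{prop:compare}.

\subsection{The role of the assumptions}

Three examples show the limits of Corollary~\ref{cor:SL}(a).

First, some restriction on the procedures is needed. The rule $\{i:p_i>1-\alpha/2\}$ has $\bFDR\le\pi_0\alpha$ by a union bound, and it rejects $p$-values that SL never does.

Second, the procedures must be deterministic. Run BH and, if it makes $r>0$ rejections, keep the $K$ smallest, with $K$ uniform on $\{1,\dots,r\}$. The bFDR of this rule is the FDR of BH, namely $\pi_0\alpha$. Where BH makes two rejections and SL makes one, it beats SL with probability $1/2$.

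Third, there is no uniformly most powerful procedure under the bare requirement $\bFDR\le\alpha$. Both SL and the \v{S}id\'ak rule $\{i:p_i\le1-\sqrt{1-\alpha}\}$ are self-monotone and meet it. Each makes a rejection on a region of area $\alpha$, and the two regions differ on a set of positive area. A procedure dominating both would fail under the global null.

\section{Discussion}

For independent $p$-values with uniform nulls, choosing a self-monotone bFDR procedure amounts to choosing a budget. The budget determines an essentially unique best threshold, and \eqref{eq:stable} shows that nearby budgets give nearby results. Every FDR procedure supplies a budget, so future gains in FDR power under independence have bFDR counterparts with no new validity proof.

Several questions remain. The recursion \eqref{eq:algorithm} involves nested integrals and may need infinitely many steps. It is valid to stop early, but we have fast algorithms only in cases such as Corollary~\ref{cor:stepup} and Theorem~\ref{thm:improve}. We have not characterized which level $\alpha$ budgets give admissible procedures. Our optimality statements also require competitors to be valid for arbitrary non-null distributions, as SL is. They do not cover competitors that are valid only for decreasing densities. Finally, the proof of Proposition~\ref{prop:compare} uses independence through \eqref{eq:bayes}, and we do not know which dependent models admit a similar inequality.

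\appendix
\section{Appendix}

\subsection{The SL procedure along a line}

The length calculation below is essentially Lemma 2 of \citet{soloff2024}. We prove it in the form needed here.

\begin{lemma}\label{lem:SL}
Apply $\SL_s$ to $n$ points in $[0,T]$, all fixed except $p_i=x\in[0,T]$.
\begin{enumerate}[(a)]
\item The values of $x$ at which $H_i$ is rejected form an interval $[0,b]$. Those at which it is the last rejection have total length at most $s$, with equality if $b<T$ or $ns\le T$.
\item If $H_i$ is not rejected at $x=x_0$, then every hypothesis rejected at $x_0$ is rejected at every $x$.
\end{enumerate}
Also, $\SL_s\subseteq\SL_{s'}$ whenever $s\le s'$.
\end{lemma}

\begin{proof}
Put $X(t)=s\,\#\{j\ne i:p_j\le t\}-t$ and $g(x)=\max_{x\le t\le T}X(t)$. The function $X$ has slope $-1$ between upward jumps. So $g$ is continuous and piecewise linear, with slopes $0$ and $-1$.

The SL objective is $X(t)+s1\{t\ge x\}$. Hence $H_i$ is rejected exactly when $g(x)+s\ge g(0)$, which defines an interval $[0,b]$. It is rejected last exactly when, in addition, $X(x)>X(t)$ for all $t>x$. Apart from finitely many $x$, this is the condition $g'(x)=-1$. The required length is therefore
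\[
g(0)-g(b)=\min\{s,\,g(0)-g(T)\}.
\]
It equals $s$ if $b<T$, by continuity. It also equals $s$ if $ns\le T$, since $g(0)\ge0$ and $g(T)=(n-1)s-T$. This proves (a).

Adding a non-decreasing function to an objective cannot decrease its largest maximizer. This proves the last assertion. It also shows that, for every $x$, the largest maximizer of the SL objective is at least that of $X$. If $H_i$ is not rejected at $x_0$, then the largest maximizer of the SL objective lies below $x_0$ and so also maximizes $X$. The two largest maximizers then coincide, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:improve}}\label{app:improve}

Write $a=\alpha/m$ and $s=\alpha/(m-1)$. If $w\le0$, then $\cM^+=\cM$ and the finite-sample claims are immediate. So assume $w\ge1$, and note that $w\le m-3$.

\paragraph{Self-monotonicity and loads.}
Fix a line. If $I_i^{\cM^+}=I_i^\cM$, then $\ell_i^{\cM^+}\le\ell_i^\cM\le s$, because $\cM^+\supseteq\cM$.

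Otherwise there is an $x_0$ at which $G$ holds and $i\in\cS\setminus\cM$. Then $x_0\le\lambda$ and $W_{-i}<w$. At $x_0$, neither $\SL_a$ nor $\SL_s$ rejects $H_i$, the former is nonempty, and the latter rejects a $p$-value above $2s$. By Lemma~\ref{lem:SL}(b), the last two facts persist along the line. So $G$ holds for all $x\le\lambda$. Since
\[
I_i^\cM\subseteq[0,x_0]\subseteq I_i^\cS\subseteq[0,\lambda],
\]
we get $I_i^{\cM^+}=I_i^\cS$, and $\cM^+\supseteq\cS$ on this set. The slope of $\cS$ is constant for $x\le\lambda$, so Lemma~\ref{lem:SL}(a) gives $\ell_i^{\cM^+}\le\ell_i^\cS\le\alpha q/(W_{-i}+1)$.

In both cases $I_i^{\cM^+}$ is an initial interval, so $\cM^+$ is self-monotone. We now bound its bFDR according to the number $n=m_0\ge1$ of true nulls.

\paragraph{The case $n\le m-2$.}
Let $X_n\sim\Bin(n-1,q)$. For integers $k\ge0$,
\begin{equation}\label{eq:binom}
n\,\E\Big[\frac{q}{X_n+1}1\{X_n\ge k\}\Big]=\P\{\Bin(n,q)\ge k+1\}.
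\end{equation}
For $n=m-2$, taking $k=w$ and using \eqref{eq:w} gives
\begin{equation}\label{eq:conditional}
\E\Big[\frac{\alpha q}{X_n+1}\,\Big|\,X_n\ge w\Big]\ge\frac{\alpha\{1-\alpha/(6m)\}}{m-2}\ge s.
\end{equation}
The laws of $X_n$ increase with $n$ in the likelihood ratio order, and conditioning on $\{X_n\ge w\}$ preserves this order. So \eqref{eq:conditional} holds for every $n\le m-2$ for which that event has positive probability.

Inequality \eqref{eq:conditional} also implies $\alpha q/(w+1)\ge s$. Hence the function
\[
\psi(k)=\frac{\alpha q}{k+1}1\{k<w\}+s1\{k\ge w\}
\]
is non-increasing and at least $s$, and the load bounds above give $\ell_i^{\cM^+}\le\psi(W_{-i})$. For a true null $i$, the count $W_{-i}$ is stochastically at least $X_n$. By \eqref{eq:load}, \eqref{eq:conditional}, and \eqref{eq:binom} with $k=0$,
\[
\bFDR(\cM^+)\le n\,\E\psi(X_n)\le n\,\E\frac{\alpha q}{X_n+1}\le\alpha.
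\]

\paragraph{The case $n=m-1$.}
Condition on the value $y$ of the non-null $p$-value. If $y\le2s$, then on $G$ the last rejection of $\cM$ is already a true null. Thus $\bFDR(\cM^+)\le\bFDR(\cM)\le\alpha$.

Now let $y>2s$. Let $B$ be the event that one null $p$-value lies in $(a,s)$ and the order statistics of the other $m-2$ satisfy $V_{(j)}>(j+2)s$ for all $j$. On $B$ we have $p_{(1)}\in(a,s)$ and $p_{(k)}>ks$ for all $k\ge2$. So $\SL_s$ rejects exactly one hypothesis, which is null, while $\cM$ rejects nothing. Since $\cM$ always equals $\SL_s$ or $\emptyset$, and $\bFDR(\SL_s)\le(m-1)s=\alpha$, it follows that $\bFDR(\cM)\le\alpha-\P(B)$.

The identity of \citet{simes1986} states that $k$ independent uniforms satisfy $U_{(j)}>jd$ for all $j$ with probability $1-kd$, provided $0\le kd\le1$. Apply it after conditioning on $V_{(1)}>2s$ and rescaling. This gives
\begin{align*}
\P(B)&=(m-1)(s-a)(1-2s)^{m-2}\Big\{1-\frac{(m-2)s}{1-2s}\Big\}
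=\frac\alpha m(1-2s)^{m-3}(1-ms)\\
&\ge\frac{\alpha}{2m}\Big(\frac{m-2}{m-1}\Big)^{m-2}\ge\frac{\alpha}{2em}>\frac{\alpha}{6m},
\end{align*}
where the first inequality uses $\alpha\le1/2$. On the other hand, $\P(G)\le\P\{\Bin(m-1,q)<w\}\le\alpha/(6m)$ by \eqref{eq:w}. Therefore $\bFDR(\cM^+)\le\bFDR(\cM)+\P(G)\le\alpha$.

\paragraph{The case $n=m$.}
The set $\cM^+$ is nonempty exactly when $\cM$ is, so its bFDR is $\alpha$.

\paragraph{Power.}
Put $\bar\pi=\{1-F(\lambda)\}/q$. This lies in $(0,1)$, because $f$ is positive and strictly decreasing. We have $W/m\to q\bar\pi$ in probability, so $\P(W<w)\to1$ by \eqref{eq:hoeffding}.

Since $f(0+)>1/\alpha$, the strictly concave function $\alpha F(t)-t$ has a positive maximum. It is attained at a point $t_1\in(0,\alpha)$ with $f(t_1)=1/\alpha$. By Glivenko--Cantelli, $\tau_\cM\to t_1$ in probability, and hence $\P(G)\to1$. Likewise, $\tau_\cS$ converges to the maximizer $t_2$ of $(\alpha/\bar\pi)F(t)-t$ over $[0,\lambda]$. The derivative of this function at $t_1<\lambda$ is $1/\bar\pi-1>0$, so $t_2>t_1$. Thus $(R_{\cM^+}-R_\cM)/m\to F(t_2)-F(t_1)>0$ in probability. \qed

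\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Since $\lambda/q\le1$, formula \eqref{eq:exact} gives $0\le h(k)\le\alpha/(k+1)$, so $c$ is a budget. Suppose that there are $n\ge1$ true nulls. Condition on the non-null $p$-values, and let $j$ of them exceed $\lambda$. For a true null $i$, we have $W_{-i}-j\sim\Bin(n-1,q)$. The binomial generating function gives
\[
\sum_{i\in\cH_0}\E c_i=\alpha\int_0^1\Big(\frac{z-\lambda}{q}\Big)^jnz^{n-1}\,dz.
\]
This is at most $\alpha$ because $|z-\lambda|\le q$, and it equals $\alpha$ when $j=0$. Validity follows from Theorem~\ref{thm:main}(a).

For equality, we check that the whole budget is used. Fix a nonempty index set $J$, and fix arbitrary values in $[0,\lambda]$ for the coordinates outside $J$. Rescale the cube $(\lambda,1]^J$ to the unit cube. There $\cD\cap J$ is a self-monotone procedure with loads at most $h(|J|-1)/q\le\alpha/(q|J|)$. By Proposition~\ref{prop:compare}, its threshold is a.e.\ at most that of SL with slope $\alpha/(q|J|)$, which never exceeds $\alpha/q$. On the original scale, $\tau_\cD\le\lambda+\alpha<1$ a.e.\ on this cube.

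Suppose now that all non-null $p$-values are at most $\lambda$, and let $i$ be a true null. The coordinates of $p_{-i}$ above $\lambda$ are then conditionally independent and uniform on $(\lambda,1]$. Take $J$ to consist of these coordinates and $i$. By Fubini's theorem, almost surely $I_i^\cD$ does not contain $[0,1)$. Hence $\ell_i^\cD=c_i$ almost surely by \eqref{eq:exhaust}, and (a) follows from \eqref{eq:load}.

For (b), take the two-groups model with $\pi=1/2$ and $f_1(t)=2(\lambda-t)_+/\lambda^2$. By (a) and \eqref{eq:bayes},
\[
\E L_\cC\le\alpha(1-2^{-m})=\E L_\cD.
\]
Since $L_\cC\ge L_\cD$ a.e.\ and $f$ is positive, $L_\cC=L_\cD$ a.e. In this model the local FDR is positive, strictly increasing on $[0,\lambda]$, and equal to one on $[\lambda,1]$. On $\{\tau_\cD<\lambda\}$, the equality therefore forces $\tau_\cC=\tau_\cD$. \qed

\end{document}
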